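# Kernel Bayes' Rule with a Gaussian Kernel: Polynomial Rates Hold Only for a Parametric Family of Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The priors for which kernel Bayes' rule converges at a polynomial rate are characterized, when a Gaussian kernel of fixed bandwidth is used on the observations. For a signal observed in Gaussian noise, they are exactly the priors under which the signal is Gaussian. For any other prior the error is at least $\exp(-C\sqrt{\log n})$, and this order is attained when the posterior variance is bounded. With a Matérn kernel on the hidden variable, these statements hold even if an oracle chooses the regularization constant. With the same kernel and a general identifiable likelihood on $\mathbb R^r$, the priors that admit a polynomial rate have at most $r(r+3)/2$ parameters. Consequences for bandwidth selection, likelihood-free computation and filtering are presented.

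## 1 Introduction

Kernel means represent probabilities in a reproducing kernel Hilbert space (RKHS), where conditioning becomes linear algebra. Fukumizu, Song and Gretton [8] used this representation to construct the *kernel Bayes' rule* (KBR), which estimates the kernel mean of a posterior from samples of the prior and of a joint distribution. No parametric form is imposed on the prior or the likelihood. They proved polynomial rates under range conditions which require, in particular, that the posterior expectation of a test function $f$ satisfy
$$E[f(Z)\mid W=\cdot\,]\in\mathcal H_{\mathcal Y}.\tag{1}$$
Here $Z$ follows the prior, $W$ is the observation, and $\mathcal H_{\mathcal Y}$ is the RKHS on the observation space. The rates of Xu et al. [17] for an importance-weighted KBR rest on a condition of the same kind.

Bayes' rule is meant to be used with one likelihood and many priors; in a filter the prior changes at every step. We therefore ask: *given the likelihood, for which priors does KBR converge at a polynomial rate?*

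We answer this question for the Gaussian kernel on the observations, which is used throughout the experiments of [8]. Under tail conditions, a polynomial rate is possible if and only if the posterior kernel mean is an entire function of the observation with Gaussian growth. This property is very rigid, because a complex zero of the normalizing factor in Bayes' rule is a pole of the posterior. With Gaussian noise it holds only for Gaussian signals. With a general likelihood it confines the prior to a finite-dimensional family.

It is known that (1) can fail. The usual counterexample takes independent variables and uses the absence of constants from the Gaussian RKHS [8, 9]. Klebanov, Schuster and Sullivan [11] removed that defect by adding constants to the space, but this does not remove the obstruction found here. The closest rigidity results are that a polynomial posterior mean or log-marginal in Gaussian noise forces a Gaussian prior [1, 5], and that bounded composition operators on Fock space have affine symbols [4]. They do not concern rates of estimation.

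The slow approximation of rough functions by Gaussian kernels is also well known [14, 16]; see [10] for other drawbacks of their analyticity. Slow approximation alone does not imply slow estimation. On bounded domains, ridge regression with a fixed Gaussian kernel attains polynomial rates when the ridge is suitably small [6, 12]. We show that this remedy fails for observations with Gaussian tails, since a super-polynomially small regularization constant makes the posterior weights explode. This resembles the conflict between accuracy and stability in polynomial approximation [13, 15]. The additional difficulty for KBR is that its covariance estimate is indefinite.

Section 2 fixes the notation and assumptions. Section 3 states the rigidity theorems and the rates, and Section 4 applies them. Section 5 contains the remaining proofs.

## 2 Preliminaries: Gaussian kernel and kernel Bayes' rule

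Let $k_{\mathcal X}$ be a measurable positive definite kernel on $\mathcal X$, with $k_{\mathcal X}(x,x)\le1$ and separable RKHS $\mathcal H_{\mathcal X}$. It is *characteristic* if distinct probabilities have distinct kernel means. On $\mathcal Y=\mathbb R^r$ we use $k_{\mathcal Y}(y,y')=\exp(-|y-y'|^2/2\sigma^2)$. The bandwidth $\sigma$ is fixed except in Section 4.1. The letters $c,C$ denote positive constants, independent of $n$, which may change from line to line.

For $z\in\mathbb C^r$ write $z^2=\sum_jz_j^2$. Hilbert spaces are complexified when necessary. The map $z\mapsto k_z=k_{\mathcal Y}(\cdot,z)$ is entire, with $\|k_z\|=e^{|\operatorname{Im}z|^2/\sigma^2}$. Taking $z=u+i\sigma^2\omega$ gives
$$\|k_{\mathcal Y}(\cdot,u)e^{i\langle\omega,\cdot\rangle}\|_{\mathcal H_{\mathcal Y}}=e^{\sigma^2|\omega|^2/2}\qquad(u,\omega\in\mathbb R^r).\tag{2}$$
For a Hilbert space $\mathcal K$, an element of $\mathcal H_{\mathcal Y}\otimes\mathcal K$ is a function $F(y)=U^*k_y$, where $U:\mathcal K\to\mathcal H_{\mathcal Y}$ is Hilbert–Schmidt. We put $\|F\|_{\mathcal H}=\|U\|_{HS}$. Such a function is entire, and
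$$\|F(z)\|\le\|F\|_{\mathcal H}\,e^{|\operatorname{Im}z|^2/\sigma^2}.\tag{3}$$

Let $(X_i,Y_i)_{i=1}^n$ be i.i.d. copies of $(X,Y)\sim P$. Let $\Pi$ be a prior with $w=d\Pi/dP_X$, and let $(Z,W)$ have the law $dQ=w(x)\,dP$. The target is the posterior kernel mean
$$m(y)=E[k_{\mathcal X}(\cdot,Z)\mid W=y].$$
The law of $W$ is $Q_{\mathcal Y}$, and $\|\cdot\|_Q$ is the norm of $L^2(Q_{\mathcal Y})$, also for vector-valued functions.

Given weights $\mu_i\in\mathbb R$, the uncentered covariance operators $C_{WW}$ and $C_{ZW}=C_{WZ}^*$ are estimated by
$$\widehat C_{WW}=\sum_i\mu_i\,k_{Y_i}\otimes k_{Y_i},\qquad\widehat C_{ZW}=\sum_i\mu_i\,k_{\mathcal X}(\cdot,X_i)\otimes k_{Y_i}.$$
We abbreviate $\widehat C=\widehat C_{WW}$. The KBR estimator is
$$\widehat m_\delta(y)=\widehat C_{ZW}\,g_\delta(\widehat C)k_y=\sum_i\rho_i(y)k_{\mathcal X}(\cdot,X_i),\qquad\rho_i(y)=\mu_i\langle k_{Y_i},g_\delta(\widehat C)k_y\rangle,$$
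where $g_\delta(t)=t/(t^2+\delta)$. For nonnegative weights we also allow the ridge form $g_\delta(t)=1/(t+\sqrt\delta)$ of [17]. Put $\lambda=\sqrt\delta$ and $\ell_\delta(t)=1-tg_\delta(t)$. In both cases, on the spectrum of $\widehat C$,
$$0\le\ell_\delta\le1,\qquad(|t|+\lambda)|g_\delta(t)|\le2,\qquad(|t|+\lambda)\ell_\delta(t)\le2\lambda.\tag{4}$$

The following assumptions are made only where they are named.

- **(W)** $w$ is bounded, and $\sum_i|\mu_i-w(X_i)/n|=o_p(n^{-\gamma})$ for some $0<\gamma<1/2$.
- **(D)** $E[e^{c|Y|^2}]<\infty$, and $Q_{\mathcal Y}$ has a density $q(y)\ge b^{-1}e^{-b|y|^2}$, for some $b,c>0$.
- **(G)** $Y=h(X)+\xi$, where $h$ is measurable and $\xi\sim N(0,\Sigma)$ is nondegenerate and independent of $X$.
- **(M)** $\mathcal X=\mathbb R^d$, $P_X$ has a bounded density, and $\mathcal H_{\mathcal X}$ is the Sobolev space $H^s(\mathbb R^d)$, $s>d/2$, with an equivalent norm. The Laplace and Matérn kernels are examples.

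Under (G), assumption (D) holds whenever $h(X)$ is sub-Gaussian.

Assumption (W) follows from the hypotheses of [8]. Suppose that $w\in\mathcal H_{\mathcal X}$, and that the kernel mean $m_\Pi=C_{XX}w$ of the prior is estimated by $\widehat m_\Pi$ with error $O_p(n^{-\alpha})$, $0<\alpha\le1/2$. The KBR weights, normalized as in [9], are $\mu_i=\widehat w(X_i)/n$ with $\widehat w=(\widehat C_{XX}+\varepsilon_nI)^{-1}\widehat m_\Pi$. Since
$$\widehat w-w=(\widehat C_{XX}+\varepsilon_nI)^{-1}(\widehat m_\Pi-\widehat C_{XX}w-\varepsilon_nw),$$
we have
$$\sum_i|\mu_i-w(X_i)/n|\le\|\widehat C_{XX}^{1/2}(\widehat w-w)\|=O_p(n^{-\alpha}\varepsilon_n^{-1/2}+\varepsilon_n^{1/2}).$$
Thus (W) holds for $\varepsilon_n=n^{-\kappa}$, $0<\kappa<2\alpha$. It also holds for the positive parts of these weights, and for the exact weights $w(X_i)/n$.

## 3 Priors that admit a polynomial rate

### 3.1 Rigidity of the posterior kernel mean

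We call a prior *entire* if $m$ agrees $Q_{\mathcal Y}$-almost everywhere with an entire function satisfying $\|m(z)\|\le Ce^{C|z|^2}$. We often use the fact that an entire function is determined by its values on a subset of $\mathbb R^r$ of positive Lebesgue measure.

**Proposition 3.1.** *If $Q_{\mathcal Y}$ has a density and $E[f(Z)\mid W=\cdot\,]\in\mathcal H_{\mathcal Y}+\mathbb R$ for every $f\in\mathcal H_{\mathcal X}$, then $\Pi$ is entire.*

*Proof.* Elements of $\mathcal H_{\mathcal Y}$ are entire and vanish at infinity on $\mathbb R^r$. Hence $\mathcal H_{\mathcal Y}\oplus\mathbb R$ embeds continuously and injectively in $L^2(Q_{\mathcal Y})$. By the closed graph theorem, $f\mapsto E[f(Z)\mid W=\cdot\,]$ is bounded into this space. Applying its adjoint to $(k_z,1)$ gives the required extension. ∎

**Theorem 3.2.** *Assume (G), and let $k_{\mathcal X}$ be characteristic. Then $\Pi$ is entire if and only if $h(Z)$ is Gaussian, possibly degenerate. If $h(Z)$ is not Gaussian, (1) fails for every $f$ outside a closed proper subspace $\mathcal N$ of $\mathcal H_{\mathcal X}$.*

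The next theorem places no condition on the form of the likelihood.

**Theorem 3.3.** *Assume (M), that $Y$ has a density, and that $E|X|^p<\infty$ for some $p>0$. Let $\Pi_1,\Pi_2$ be entire priors with strictly positive density ratios $w_1,w_2\in\mathcal H_{\mathcal X}$, and let $Q_1,Q_2$ be the corresponding laws of $W$. Then $\log(dQ_2/dQ_1)$ is a polynomial of degree at most two.*

If the likelihood is identifiable, meaning that $\Pi\mapsto Q_{\mathcal Y}$ is injective, such priors are therefore indexed by at most $r(r+3)/2$ real parameters. This number is attained by $Y=X+\xi$, $P_X=N(0,I)$, and the priors $N(a,V)$ with $0<V<I$.

A weaker form of rigidity holds for every kernel $k_{\mathcal X}$.

**Proposition 3.4.** *Let $\Pi_0,\Pi_1$ be mutually absolutely continuous priors with different posterior kernel means. Suppose that the corresponding laws $Q_0,Q_1$ of $W$ are distinct and have densities. Then $\Pi_t=(1-t)\Pi_0+t\Pi_1$ is entire for at most countably many $t\in[0,1]$.*

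*Proof.* Suppose otherwise. The hypotheses pass to subsegments, so we may assume that $\Pi_0$ and $\Pi_1$ are entire. Let $m_t$ be the posterior kernel mean for $\Pi_t$. Choose $f$ with $u=\langle f,m_1-m_0\rangle\not\equiv0$, and put $u_t=\langle f,m_t-m_0\rangle$ and $\varrho=dQ_1/dQ_0$. Bayes' rule gives
$$(1-t+t\varrho)\,u_t=t\varrho\,u.$$
One entire $\Pi_t$ with $0<t<1$ shows that $\varrho$ extends meromorphically. Restrict to a complex line on which $u\not\equiv0$ and $\varrho$ is meromorphic and nonconstant. By Picard's theorem, $\varrho$ takes the value $-(1-t)/t$ for all but at most two $t\in(0,1)$. If $\Pi_t$ is entire, $u$ vanishes at such a point. But $u$ has only countably many zeros on the line. ∎

### 3.2 Rates of the KBR estimator

Put $\mathcal E_n(\delta)=\|\widehat m_\delta-m\|_Q$, and define
$$\mathcal E_n^B=\inf_{\delta\ge n^{-B}}\mathcal E_n(\delta),\qquad\mathcal E_n^\infty=\inf_{\delta>0}\mathcal E_n(\delta).$$
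These are the errors of an oracle that sees both the sample and the true posterior. The schedules in [8, 17] all correspond to finite $B$.

**Theorem 3.5.** *Assume (W) and (D). Let $1\le B<\infty$, or let $B=\infty$ and assume (M). Then $\mathcal E_n^B=O_p(n^{-a})$ for some $a>0$ if and only if $\Pi$ is entire.*

With Gaussian noise, the order of the error can be identified for the other priors as well.

**Theorem 3.6.** *In the setting of Theorem 3.5, assume (G), let $k_{\mathcal X}$ be characteristic, and let $h(Z)$ be non-Gaussian.*

*(i) With probability tending to one, $\mathcal E_n^B\ge\exp(-C\sqrt{\log n})$.*

*(ii) If $\operatorname{Cov}(h(Z)\mid W=y)$ is bounded in $y$, then with probability tending to one, $\mathcal E_n^B\le\exp(-c\sqrt{\log n})$.*

*(iii) Let $B<\infty$, $\delta_n\ge n^{-B}$ and $f\in\mathcal H_{\mathcal X}\setminus\mathcal N$. For almost every $y$, there is no $a>0$ such that $\langle f,\widehat m_{\delta_n}(y)-m(y)\rangle=O_p(n^{-a})$.*

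The condition in (ii) holds if $h(Z)$ is bounded. By the Brascamp–Lieb inequality, it also holds if $h(Z)$ has a log-concave density. Part (iii) shows that the conclusion of the pointwise theorem in [8] fails for these priors, along with its hypothesis.

The case $B=\infty$ rests on the following result, which needs neither (G) nor (M).

**Theorem 3.7.** *Assume (W) and (D). For every $A$ there is $B<\infty$ such that, with probability tending to one,*
$$\big\|\max_i|\rho_i|\,\big\|_Q\ge n^A\qquad\text{for all }0<\delta\le n^{-B}.$$

The results for $B=\infty$ have two limits. First, (M) is used to turn large weights into a large error. The weights $\mu_i$ may be computed with any kernel for which (W) holds, but we do not exclude cancellation among the large $\rho_i$ when the *error* is measured with a Gaussian $k_{\mathcal X}$, except in Corollary 4.2. Second, the large weights are exhibited beyond the range of the sample. We therefore make no claim about estimators that combine a super-polynomially small $\delta$ with clipping.

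## 4 Consequences for Bayesian inference

### 4.1 Choice of the bandwidth

The proofs of Theorems 3.6(i) and 3.7 hold simultaneously for all $\sigma$ in a compact subset of $(0,\infty)$. The median heuristic, which remains in such a set with probability tending to one, is thus subject to the same lower bound. A slowly decreasing bandwidth avoids it.

**Theorem 4.1.** *Make the assumptions of Theorem 3.6(ii), with $B<\infty$. Let the bandwidth be a deterministic sequence with $(\log n)^{-1/2}\le\sigma_n\le\bar\sigma$. Then, with probability tending to one,*
$$\exp(-C\sqrt{\log n}/\sigma_n)\le\mathcal E_n^B\le\exp(-c\sqrt{\log n}/\sigma_n).$$
*In this range, the rate is polynomial if and only if $\sigma_n=O((\log n)^{-1/2})$.*

### 4.2 Bayesian computation without likelihood

When the $X_i$ are drawn from the prior itself, one may take $\mu_i=1/n$. The ridge form of $\widehat m_\delta$ is then the usual conditional kernel mean estimator, and (M) is not needed.

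**Corollary 4.2.** *Let $\Pi=P_X$ and $\mu_i=1/n$. Assume (D) and (G), with $k_{\mathcal X}$ characteristic and $h(X)$ non-Gaussian. For large $n$,*
$$\inf_{\delta>0}E[\mathcal E_n(\delta)^2]\ge\exp(-C\sqrt{\log n}).$$
*If the posterior covariance of $h(X)$ is bounded, the infimum is at most $\exp(-c\sqrt{\log n})$.*

For example, let $X=\pm1$ with equal probabilities, $Y=X+N(0,1)$, and $k_{\mathcal X}(x,x')=xx'$. The estimator is ordinary Gaussian kernel ridge regression of the labels, and the target is $\tanh y$. With the best ridge, its mean squared error is $\exp(-\Theta(\sqrt{\log n}))$, although the target is bounded and analytic.

By comparison, approximate Bayesian computation by rejection has a polynomial pointwise rate under ordinary smoothness conditions [2]. The comparisons of KBR with this method and with density estimation in [8] use a linear Gaussian likelihood and Gaussian priors. They thus fall in the exceptional case of Theorem 3.2.

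### 4.3 State-space models

In a filter, the prior at each step is the predictive law of the state. With Gaussian observation noise and a characteristic $k_{\mathcal X}$, Theorem 3.2 shows that (1) can hold for all $f$ only at steps where the predicted signal is Gaussian. In particular, it fails whenever the noiseless observation is bounded and not predicted exactly, as with images.

## 5 Proofs

Throughout this section $T=\sqrt{\log n}$, and $n$ is sufficiently large. We begin with three lemmas on entire functions, which use classical techniques.

**Lemma 5.1.** *Let $F$ be entire with values in a Hilbert space, and let $a\ge1$. Suppose that $\|F(z)\|\le Me^{a|z|^2}$ and $\int_{\mathbb R^r}\|F(y)\|e^{-a|y|^2}dy\le\eta$. Then, with $C$ depending only on $r$,*
$$\|F(z)\|\le\eta^{1-\theta}M^\theta\exp\big(Ca(1+|z|^2)/\theta\big)\qquad(0<\theta<1).$$

*Proof.* The function $G(z)=F(z)e^{-2az^2}$ satisfies $\|G(y+iv)\|\le Me^{-a|y|^2+3a|v|^2}$. Its Fourier transform is bounded by $\eta$. Shifting the contour to $v=-\omega/6a$ also bounds the transform at $\omega$ by $\pi^{r/2}Me^{-|\omega|^2/12a}$. Insert the weighted geometric mean of these bounds in the inversion formula, which extends to complex $z$. This gives
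$$\|G(z)\|\le\eta^{1-\theta}M^\theta(3a/\theta)^{r/2}e^{3a|\operatorname{Im}z|^2/\theta},$$
and the claim follows. ∎

**Lemma 5.2.** *Let $\nu$ be a probability on $\mathbb R^r$ with a density, and let $A,a,\epsilon>0$. For $n$ in an infinite set, let $F_n$ be a scalar entire function with $|F_n(z)|\le n^Ae^{A|z|^2}$ and $\nu\{|F_n|\le n^{-a}\}\ge\epsilon$. Then $F_n(z)\to0$ for every $z\in\mathbb C^r$.*

*Proof.* Choose $R\ge|z|$ so large that the sets $E_n=\{y:|y|\le R,\ |F_n(y)|\le n^{-a}\}$ have Lebesgue measure bounded below. Cauchy's estimate at radius $T$ bounds the homogeneous part of $F_n$ of degree $j$ by $n^{2A}(R/T)^j$ on the complex ball of radius $R$. The Taylor polynomial $p_n$ of degree
$$D=\lceil(2A+a)\log n/\log(T/R)\rceil=o(\log n)$$
is therefore within $n^{-a}$ of $F_n$ on this ball.

The Remez inequality of Brudnyi and Ganzburg [3] states that $\sup_V|p|\le(4r|V|/|E|)^D\sup_E|p|$ for a polynomial of degree $D$, a convex body $V\subset\mathbb R^r$, and a measurable $E\subset V$. Combine it with Bernstein's bound for the growth of a polynomial off an interval, applied in each coordinate. We obtain $|p_n(z)|\le C^D\sup_{E_n}|p_n|\le2C^Dn^{-a}\to0$. ∎

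The next lemma is a windowed version of the Fourier truncation used in [16].

**Lemma 5.3.** *Let $\sigma\le\bar\sigma$, and let $F:\mathbb R^r\to\mathcal K$ satisfy $\|F\|\le1$. Suppose that $F$ extends holomorphically either*

*(i) to $\mathbb C^r$, with $\|F(z)\|\le ae^{a|z|^2}$, or*

*(ii) to the tube $|\operatorname{Im}z|<2\Delta$, with $\|F(z)\|\le2$.*

*For every $L\ge1$ there is $F_L\in\mathcal H_{\mathcal Y}\otimes\mathcal K$ with $\|F_L(y)\|\le C$ on $\mathbb R^r$ and $\|F_L(y)-F(y)\|\le Ce^{-L}$ for $|y|\le\sqrt L$, such that*
$$\|F_L\|_{\mathcal H}\le\sigma^{-r}e^{CL}\ \text{ in case (i)},\qquad\|F_L\|_{\mathcal H}\le C\sigma^{-r}L^{2r}e^{C\sigma^2L^2}\ \text{ in case (ii)}.$$
*The constant depends only on $r$, $\bar\sigma$, and $a$ or $\Delta$. Under (D) with $w$ bounded, it follows that $\|F_L-F\|_Q\le Ce^{-cL}$.*

*Proof.* Take $\kappa=2a+1$ in case (i) and $\kappa=1$ in case (ii). Put $G_u(y)=e^{-\kappa(y-u)^2}F(y)$ and $\beta=\kappa+1/2\sigma^2$. Then
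$$F(y)=(\beta/\pi)^{r/2}\int k_{\mathcal Y}(y,u)G_u(y)\,du.$$
Define $F_L$ by restricting this integral to $|u|\le3\sqrt L$ and replacing $G_u$ with its inverse Fourier integral over $|\omega|\le R$. Since $\|\widehat G_u\|\le\pi^{r/2}$, Eq. (2) gives
$$\|F_L\|_{\mathcal H}\le C\sigma^{-r}L^{r/2}R^re^{\sigma^2R^2/2}.$$

For $|u|\le3\sqrt L$, a contour shift bounds $\|\widehat G_u(\omega)\|$ by $C\exp(18aL-|\omega|^2/(12a+4))$ in case (i), and by $Ce^{-\Delta|\omega|}$ in case (ii). Take $R=C\sqrt L$ and $R=2L/\Delta$, respectively. The frequency truncation then changes each $G_u$ by at most $Ce^{-L}$, uniformly on $\mathbb R^r$. The same holds after integration in $u$, because
$$(\beta/\pi)^{r/2}\int k_{\mathcal Y}(y,u)\,du=(1+2\kappa\sigma^2)^{r/2}\le C.$$
The omitted range of $u$ contributes $F(y)$ times the probability that an $N(y,I/2\beta)$ vector has length greater than $3\sqrt L$. For $|y|\le\sqrt L$ this probability is at most $Ce^{-L}$. The last assertion follows from $Q_{\mathcal Y}(|y|>\sqrt L)\le Ce^{-cL}$. ∎

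We can now prove the rigidity theorems.

*Proof of Theorem 3.2.* Let $p_\xi$ be the noise density, extended to $\mathbb C^r$, and put
$$q(z)=\int p_\xi(z-h(x))\,d\Pi(x),\qquad N(z)=\int k_{\mathcal X}(\cdot,x)\,p_\xi(z-h(x))\,d\Pi(x).$$
Both functions are entire, and $m=N/q$ on $\mathbb R^r$. Let $\Phi_y$ be the characteristic function of $h(Z)$ given $W=y$. Expanding the Gaussian exponent gives
$$|q(y+iv)|=q(y)e^{v^T\Sigma^{-1}v/2}\,|\Phi_y(\Sigma^{-1}v)|,\qquad\|N(y+iv)\|\le q(y)e^{v^T\Sigma^{-1}v/2}.\tag{5}$$
If $h(Z)$ is Gaussian, its posterior is Gaussian with a covariance independent of $y$. By (5), $q$ has no zeros and $\|N/q\|\le e^{C|v|^2}$, so $\Pi$ is entire.

Conversely, if $q$ has no zeros, then $q=e^\psi$ with $\psi$ entire and $\operatorname{Re}\psi(z)\le C(1+|z|^2)$. The Borel–Carathéodory inequality shows that $\psi$ is quadratic. Thus $W$ is Gaussian, and division of characteristic functions shows that $h(Z)$ is Gaussian.

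If $h(Z)$ is not Gaussian, there is therefore a point $z_0$ with $q(z_0)=0$. The complex measure $p_\xi(z_0-h(x))\,d\Pi(x)$ is nonzero and has total mass zero. Its real and imaginary parts are multiples of differences of probabilities, and at least one of them is nonzero. Since $k_{\mathcal X}$ is characteristic,
$$q(z_0)=0,\qquad N(z_0)\ne0.\tag{6}$$
Put $\mathcal N=\{f:\langle f,N(z_0)\rangle=0\}$. If $\langle f,m\rangle$ extends to an entire function, the identity $q\langle f,m\rangle=\langle f,N\rangle$ holds at $z_0$, so $f\in\mathcal N$. This proves the remaining claims. ∎

*Proof of Theorem 3.3.* Let $m_1,m_2$ be the entire extensions. Take $\chi\in C_c^\infty(\mathbb R^d)$ with $0\le\chi\le1$ and $\chi=1$ on the unit ball, and put $\chi_n(x)=\chi(x/n)$. Then $\|\chi_n\|_{\mathcal H_{\mathcal X}}\le Cn^{d/2}$. The function $1-\langle\chi_n,m_j\rangle$ is nonnegative $Q_j$-almost everywhere, and its $Q_j$-integral is at most $Cn^{-p}$. Markov's inequality and Lemma 5.2 give
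$$\langle\chi_n,m_j(z)\rangle\to1\qquad(z\in\mathbb C^r,\ j=1,2).\tag{7}$$

For $s>d/2$, the space $H^s$ is an algebra and is stable under composition with smooth functions vanishing at zero. Hence we can define the entire functions
$$A_f=\langle fw_2,m_1\rangle,\qquad B_f=\langle fw_1,m_2\rangle\qquad(f\in\mathcal H_{\mathcal X}).$$
Moreover $\chi_n/w_j\in\mathcal H_{\mathcal X}$, because $w_j$ is bounded below on compact sets. By (7), neither of the families $\{A_f\}$ and $\{B_f\}$ has a common zero.

Bayes' rule gives, almost surely,
$$E[w_1(X)\mid Y]\,A_f(Y)=E[(fw_1w_2)(X)\mid Y]=E[w_2(X)\mid Y]\,B_f(Y).$$
Thus $A_f=(dQ_2/dQ_1)B_f$ almost surely, and so $A_fB_g=A_gB_f$ on $\mathbb C^r$ for all $f,g$. The local quotients $A_f/B_f$ therefore define one entire function. It has no zeros, so it equals $e^\psi$ with $\psi$ entire, and it agrees almost surely with $dQ_2/dQ_1$.

Choose $f$ with $B_f(0)\ne0$. On each complex line through the origin, $e^\psi=A_f/B_f$ is an entire quotient of functions of order at most two, and so has order at most two. By Hadamard's theorem, $\psi$ has degree at most two on each such line. Its homogeneous parts of higher degree therefore vanish. Finally, $\log(dQ_2/dQ_1)=\operatorname{Re}\psi$. ∎

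We turn to the estimator. Partition $\mathbb R^r$ into cubes $I$ of side $T^{-2}$. For a large constant $C_0$, consider the following conditions.

- **(a)** $\max_i|Y_i|\le C_0T$ and $\sum_i|\mu_i|\le C_0$.
- **(b)** $\sum_i\mu_i^-\le n^{-\gamma}$, and $\sum_{Y_i\in I}\mu_i^+\ge Q_{\mathcal Y}(I)-2n^{-\gamma}$ for every cube $I$.
- **(c)** $\|\widehat C-C_{WW}\|_{HS}\le n^{-\gamma}$ and $\|\widehat C_{WZ}-C_{WZ}\|_{HS}\le n^{-\gamma}$.

Under (W) and (D), they hold with probability tending to one. The bound on the $Y_i$ is a union bound. For the exact weights $w(X_i)/n$, the variances of the cube masses sum to at most $\|w\|_\infty^2/n$, and the mean squared errors in (c) have the same bound. Chebyshev's inequality and (W) give the rest.

Only (c) involves $\sigma$, and it is used only for upper bounds. By (a) and (4),
$$\|\widehat m_\delta\|_{\mathcal H}\le2C_0\delta^{-1/2}.\tag{8}$$

The following bound uses the standard decomposition of regularization theory [7].

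**Lemma 5.4.** *Under (c), every $F\in\mathcal H_{\mathcal Y}\otimes\mathcal H_{\mathcal X}$ satisfies*
$$\mathcal E_n(n^{-2\gamma})\le3\|F-m\|_Q+4n^{-\gamma/2}(1+\|F\|_{\mathcal H}).$$

*Proof.* Write $F(y)=U^*k_y$ and $\lambda=n^{-\gamma}$, and abbreviate $g=g_\delta(\widehat C)$ and $\ell=\ell_\delta(\widehat C)$ for $\delta=\lambda^2$. Let $J:\mathcal H_{\mathcal Y}\to L^2(Q_{\mathcal Y})$ be the inclusion, and let $Sf=\langle f,m\rangle\in L^2(Q_{\mathcal Y})$. Then $C_{WW}=J^*J$, $C_{WZ}=J^*S$, and $\|S-JU\|_{HS}=\|F-m\|_Q$.

Since $J^*J\le|\widehat C|+\lambda I$, Eq. (4) yields
$$\|JgJ^*\|\le2,\qquad\|Jg\|\le2\lambda^{-1/2},\qquad\|J\ell\|\le2\lambda^{1/2}.$$
The error is the Hilbert–Schmidt norm of
$$Jg\widehat C_{WZ}-S=(JgJ^*-I)(S-JU)+Jg\big[(\widehat C_{WZ}-C_{WZ})-(\widehat C-C_{WW})U\big]-J\ell U.$$
Bounding the three terms proves the claim. ∎

The next lemma is the main step towards Theorem 3.7. Although $\widehat C$ is indefinite, a function that it almost annihilates must be small, even well beyond the sample.

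**Lemma 5.5.** *Assume (D), (a) and (b). For every $K$ there is $K'$ such that, for large $n$, every $\phi\in\mathcal H_{\mathcal Y}$ with $\|\phi\|\le1$ and $\|\widehat C\phi\|\le n^{-K'}$ satisfies $|\phi(y)|\le n^{-K}$ for $|y|\le KT$.*

*Proof.* Choose $c_0>0$ with $9bc_0^2\le\gamma/2$, so that $q\ge b^{-1}n^{-\gamma/2}$ on $|y|\le3c_0T$. We first show that, for any $K_1>0$, a sufficiently large $K'$ ensures
$$|\phi(y)|\le n^{-K_1}\qquad(|y|\le c_0T).\tag{9}$$

Suppose that (9) fails at $y_*$. Put $a=K_1/c_0^2$ and $F(z)=\phi(z)e^{-a(z-y_*)^2}$. Then $|F(y)|\le n^{-K_1}$ for $|y-y_*|\ge c_0T$. Hence $\tau=\max_{\mathbb R^r}|F|$ exceeds $n^{-K_1}$ and is attained at a point $y_1$ with $|y_1|\le2c_0T$.

By (3), $|F(z)|\le e^{a'|\operatorname{Im}z|^2}$ with $a'=a+\sigma^{-2}$. For real $y$ and a real unit vector $u$, the three-lines theorem on strips of height $T$ gives
$$|F(y+\zeta u)|\le\tau\exp\big((K_1+a')T|\operatorname{Im}\zeta|\big)\qquad(|\operatorname{Im}\zeta|\le T).$$
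Cauchy's estimate at radius $1/T$ yields $|\nabla F|\le C\tau T$ on $\mathbb R^r$. Thus $|F|\ge\tau/2$ on the cube containing $y_1$. By (b),
$$\sum_i\mu_iF(Y_i)^2\ge\frac{\tau^2}{4}\big(b^{-1}T^{-2r}n^{-\gamma/2}-2n^{-\gamma}\big)-\tau^2n^{-\gamma}\ge n^{-2K_1-1}.\tag{10}$$

On the other hand, $F^2=\phi\psi$ with $\psi(z)=\phi(z)e^{-2a(z-y_*)^2}$. This function satisfies case (i) of Lemma 5.3, with constants independent of $\phi$, $y_*$ and $n$. Take $L=K_2T^2$, where $K_2=\max\{C_0^2,2K_1+2\}$. We obtain $\psi_L\in\mathcal H_{\mathcal Y}$ that is within $Cn^{-K_2}$ of $\psi$ at every $Y_i$, and has norm at most $n^{K_3}$ for a constant $K_3$ independent of $K'$. Therefore
$$\sum_i\mu_iF(Y_i)^2\le\langle\widehat C\phi,\psi_L\rangle+Cn^{-K_2}\le n^{K_3-K'}+Cn^{-K_2}.$$
For $K'=K_2+K_3$ this contradicts (10), which proves (9).

We may assume $K>c_0$. For a real unit vector $u$, the function $\zeta\mapsto\phi(\zeta Tu)$ is bounded by $n^{4K^2/\sigma^2}$ on $|\zeta|\le2K$, and by $n^{-K_1}$ on $[-c_0,c_0]$. The two-constants theorem in the slit disc bounds it by $n^{4K^2/\sigma^2-\theta K_1}$ on $|\zeta|\le K$, where $\theta>0$ depends only on $K$ and $c_0$. Taking $K_1$ large completes the proof. ∎

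*Proof of Theorem 3.7.* Assume (a) and (b). Fix a real unit vector $e_1$ and $t\ge3C_0$, and put $u=k_{\mathcal Y}(\cdot,tTe_1)$ and $\phi=\ell_\delta(\widehat C)u$. By (4), $\|\phi\|\le1$ and $\|\widehat C\phi\|\le2\sqrt\delta$. The definition of the weights gives
$$\sum_i\rho_i(y)u(Y_i)=\langle\widehat Cu,g_\delta(\widehat C)k_y\rangle=u(y)-\phi(y).\tag{11}$$

Let $V$ be the ball of radius $C_0T$ centered at $3C_0Te_1$. By (D), $Q_{\mathcal Y}(V)\ge n^{-C_1}$, with $C_1$ independent of $t$. We have
$$0<u(Y_i)\le n^{-(t-C_0)^2/2\sigma^2},\qquad u(y)\ge n^{-(t-2C_0)^2/2\sigma^2}\quad(y\in V).$$
By Lemma 5.5 there is $B$, depending on $t$, such that $|\phi|\le u/2$ on $V$ for all $\delta\le n^{-B}$. Eq. (11) then implies
$$\max_i|\rho_i(y)|\ge\tfrac12\,n^{-1+C_0(2t-3C_0)/2\sigma^2}\qquad(y\in V).$$
The exponent tends to infinity with $t$, while $C_1$ stays fixed. ∎

*Proof of Theorem 3.5.* We first reduce the case $B=\infty$ to finite $B$. Under (M), the $X_i$ are $n^{-3}$-separated with probability $1-O(n^{2-3d})$. A smooth bump equal to one at $X_i$ and to zero at the other sample points then has $H^s$ norm at most $Cn^{3s}$. Hence
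$$\|\widehat m_\delta(y)\|\ge cn^{-3s}\max_i|\rho_i(y)|.$$
By Theorem 3.7, there is a finite $B_0\ge1$ such that, with probability tending to one, $\mathcal E_n(\delta)>2$ for all $\delta\le n^{-B_0}$. Since $\mathcal E_n(\delta)\to\|m\|_Q\le1$ as $\delta\to\infty$,
$$\Pr(\mathcal E_n^\infty=\mathcal E_n^{B_0})\to1.\tag{12}$$

Now let $B$ be finite. If $\Pi$ is entire, apply case (i) of Lemma 5.3 to $m$ with $L=c_1\log n$, where $c_1$ is so small that $\|F_L\|_{\mathcal H}\le n^{\gamma/4}$. Lemma 5.4 gives a polynomial rate at $\delta=n^{-2\gamma}\ge n^{-B}$.

Conversely, suppose that $\mathcal E_n^B=O_p(n^{-a})$. For every large $n$, some realization of the sample satisfies (a) and $\mathcal E_n^B<n^{-a/2}$. By (8), there are deterministic functions $F_n$ with
$$\|F_n\|_{\mathcal H}\le Cn^{B/2},\qquad\|F_n-m\|_Q\le n^{-a/2}.$$
By (3) and (D), Lemma 5.1 applies to $F_{2^{j+1}}-F_{2^j}$ with growth constant $\max\{1,b,\sigma^{-2}\}$, $M=C2^{jB/2}$ and $\eta=C2^{-ja/2}$. For a small fixed $\theta$, it bounds this difference by $C2^{-cj}e^{C|z|^2}$. Thus $F_{2^j}$ converges locally uniformly to an entire function of the required growth, which equals $m$ almost everywhere. ∎

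*Proof of Theorems 3.6 and 4.1.* By (12) we may take $B$ finite. Let $1/T\le\sigma\le\bar\sigma$.

For the lower bound, assume (a), let $\delta\ge n^{-B}$, and put $F=q\,\widehat m_\delta-N$. Eqs. (3), (5) and (8) give
$$\|F(z)\|\le Cn^{B/2}e^{C|z|^2/\sigma^2},\qquad\int_{\mathbb R^r}\|F(y)\|\,dy\le\mathcal E_n(\delta).$$
By (6), $F(z_0)=-N(z_0)$ is a fixed nonzero vector, whatever the sample. Lemma 5.1 with $\theta=\min\{1/2,1/(\sigma T)\}$ yields
$$\|N(z_0)\|\le\mathcal E_n(\delta)^{1-\theta}\exp\Big(C\theta T^2+\frac{C}{\sigma^2\theta}\Big)\le\mathcal E_n(\delta)^{1-\theta}e^{CT/\sigma}.$$
Hence $\mathcal E_n(\delta)\ge e^{-CT/\sigma}$.

For the upper bound, use
$$|\Phi_y(t)|\ge1-\tfrac12\,t^T\operatorname{Cov}(h(Z)\mid W=y)\,t.$$
By (5), $m=N/q$ is holomorphic and bounded by $2$ in a tube of fixed width. Apply case (ii) of Lemma 5.3 with $L=c_1T/\sigma$. For small $c_1$ we have $\|F_L\|_{\mathcal H}\le CT^{5r}n^{Cc_1^2}\le n^{\gamma/4}$. Lemma 5.4 gives
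$$\mathcal E_n(n^{-2\gamma})\le Ce^{-cT/\sigma}+8n^{-\gamma/4}.$$
This has the required order, since $T/\sigma\le\log n$.

For Theorem 3.6(iii), fix $a>0$ and put
$$V_n=\{y:|\langle f,\widehat m_{\delta_n}(y)-m(y)\rangle|\le n^{-a}\}.$$
Then $Q_{\mathcal Y}(V_n)\to0$ in probability. Otherwise, along a subsequence, there would be realizations satisfying (a) with $Q_{\mathcal Y}(V_n)$ bounded below. Lemma 5.2, applied to $\langle f,q\,\widehat m_{\delta_n}-N\rangle$ with exponent $a/2$, would give $\langle f,N(z_0)\rangle=0$, contrary to $f\notin\mathcal N$.

It follows that $\int\Pr(y\in V_n)\,dQ_{\mathcal Y}(y)\to0$. At any $y$ where the error is $O_p(n^{-2a})$, the integrand tends to one. By Fatou's lemma such points form a null set. A union over rational $a$ completes the proof. ∎

*Proof of Corollary 4.2.* Take $\gamma=1/8$. Conditions (a) and (b) and the weights $\rho_i$ depend only on the $Y_i$. Given the $Y_i$, the vectors $k_{\mathcal X}(\cdot,X_i)-m(Y_i)$ are independent and centered. Writing $v(Y_i)$ for their second moments, we have
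$$E[\mathcal E_n(\delta)^2\mid Y_1,\dots,Y_n]\ge\sum_iv(Y_i)\|\rho_i\|_Q^2.\tag{13}$$

Let $\Pi_R$ be the prior conditioned on $|h|\le R$, with $R$ so large that $h$ is not constant under $\Pi_R$. Since $k_{\mathcal X}$ is characteristic, $k_{\mathcal X}(\cdot,X)$ has positive variance under $\Pi_R$. The posterior given $y$ dominates $ce^{-C|y|^2}\Pi_R$, so $v(y)\ge ce^{-C|y|^2}$. Under (a), therefore, $v(Y_i)\ge n^{-C}$.

By the proof of Theorem 3.7, there is a finite $B$ such that, under (a) and (b), the right side of (13) exceeds one for all $\delta\le n^{-B}$. For larger $\delta$, Theorem 3.6(i) applies. This proves the lower bound.

For the upper bound take $\delta=n^{-2\gamma}$. Under (c), the error is at most $e^{-cT}$ by the preceding proof. Condition (c) fails with probability $O(n^{2\gamma-1})$, and the error never exceeds $1+2n^\gamma$. The exceptional event thus contributes $O(n^{-1/2})$ to the risk. ∎

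## References

[1] W. Alghamdi and F. P. Calmon. Polynomial approximations of conditional expectations in scalar Gaussian channels. arXiv:2102.05970, 2021.

[2] S. Barber, J. Voss and M. Webster. The rate of convergence for approximate Bayesian computation. *Electronic Journal of Statistics*, 9:80–105, 2015.

[3] Yu. A. Brudnyi and M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR-Izvestiya*, 7:345–356, 1973.

[4] B. J. Carswell, B. D. MacCluer and A. Schuster. Composition operators on the Fock space. *Acta Scientiarum Mathematicarum (Szeged)*, 69:871–887, 2003.

[5] J. Datta and N. G. Polson. Polynomial log-marginals and Tweedie's formula: when is Bayes possible? arXiv:2509.05823, 2025.

[6] P. Dommel and R. Lakshmanan. Uniform convergence for Gaussian kernel ridge regression. arXiv:2508.11274, 2025.

[7] H. W. Engl, M. Hanke and A. Neubauer. *Regularization of Inverse Problems*. Kluwer, 2000.

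[8] K. Fukumizu, L. Song and A. Gretton. Kernel Bayes' rule. arXiv:1009.5736, 2010.

[9] H. Johno, K. Nakamoto and T. Saigo. Remarks on kernel Bayes' rule. arXiv:1507.01059, 2015.

[10] T. Karvonen and C. J. Oates. Why not to use the Gaussian kernel. arXiv:2608.26974, 2026.

[11] I. Klebanov, I. Schuster and T. J. Sullivan. A rigorous theory of conditional mean embeddings. arXiv:1912.00671, 2019.

[12] H. Lin and M. Reimherr. Misspecified spectral algorithms with fixed-bandwidth Gaussian kernels are minimax optimal. arXiv:2501.10870, 2025.

[13] R. B. Platte, L. N. Trefethen and A. B. J. Kuijlaars. Impossibility of fast stable approximation of analytic functions from equispaced samples. *SIAM Review*, 53:308–318, 2011.

[14] S. Smale and D.-X. Zhou. Estimating the approximation error in learning theory. *Analysis and Applications*, 1:17–41, 2003.

[15] T. Tang and T. Zhou. On discrete least-squares projection in unbounded domain with random evaluations and its application to parametric uncertainty quantification. *SIAM Journal on Scientific Computing*, 36:A2272–A2295, 2014.

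[16] A. van der Vaart and H. van Zanten. Information rates of nonparametric Gaussian process methods. *Journal of Machine Learning Research*, 12:2095–2119, 2011.

[17] L. Xu, Y. Chen, A. Doucet and A. Gretton. Importance weighting approach in kernel Bayes' rule. arXiv:2202.02474, 2022.
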